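# How simple can make take fees be on an illiquid options market?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Baldacci, Jusselin and Rosenbaum, an exchange listing $n$ options with constant deltas can index its optimal incentives on one number, the delta weighted inventory of the market maker. We show that this reduction need not give a simple fee schedule. Assume that $n\ge2$, that the deltas and the inventory limit are badly approximable, and that liquidity is low. Consider a schedule whose loss is below a small constant from every initial portfolio with aggregated delta in $(-1,1)$. For a long horizon $T$, it must oscillate at least of order $T^{(n-1)/(2n-1)}$ times as a function of the inventory, and so needs at least as many tiers. The optimal schedule attains this number of oscillations up to a factor $\log^2T$. The worst such portfolio costs the exchange an amount of order $T^{1/(2n-1)}$. At low liquidity, the lower bound holds for almost all deltas with an arbitrarily small loss in the exponent.

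## 1 Introduction

An exchange that subsidizes liquidity has to publish the rule by which it pays. It is therefore useful to know whether an optimal rule can be replaced by a short table or a simple formula.

For one asset, the optimal make take fees contract is derived in [6]. As in the market making problem of [10], it is given by a finite linear system whose size does not depend on the horizon. Baldacci, Jusselin and Rosenbaum [3] extend the contract to a list of options with constant deltas. Their incentives depend on the portfolio only through its aggregated delta, and they present this as a way around the curse of dimensionality. They propose to compute the incentives by finite differences, and describe them by an approximation that is linear in the inventory. Aggregated Greeks are also used for option market making in [2] and for rebate design in [5]. Closed-form approximations for several assets are developed in [4]. We are not aware of a lower bound on the complexity of the policies obtained from such reductions.

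In this article we ask how much further the contract of [3] can be simplified. One could hope for a schedule that is monotone in the inventory, or that has a number of tiers independent of the horizon. We prove that neither can be nearly optimal from all initial portfolios when the deltas are Diophantine, liquidity is low and the horizon is long. For badly approximable deltas we find the exact exponent of the number of oscillations.

The reason is specific to options. A trade moves the aggregated inventory by the delta of the traded option, so the attainable inventories are typically dense. When trades are rare, the exchange steers the market maker towards a nearly neutral portfolio that can be reached in few trades. A tiny change of inventory can change this target completely, and with it the trades that should be rewarded.

The linear equation of [3] has relatives in mathematical physics. Without the inventory limit, it is the transfer equation of a one-dimensional Coulomb gas whose charges are the deltas; confinement of fractional charges in such gases is studied in [1]. Its Fourier transform is a quasi-periodic Schrödinger equation. The ground state at small coupling is constructed by Kozlov [11], and localization at large coupling is proved for two frequencies in [8]. The closest roughness result we know is [12]. It gives the blow-up rate of the $C^1$ norm of the invariant directions of a one-frequency cocycle near the lowest energy.

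Our question requires a count of oscillations at finite horizon, for any number of frequencies, with the discontinuous coefficients created by the inventory limit. It also concerns all nearly optimal controls. We therefore work directly with a positive path expansion. It resums returns in the spirit of Feenberg [7] and treats small divisors by the counting argument of Siegel [13]. The competition between the distance to a site and its quality is familiar from the parabolic Anderson model [9].

Section 2 recalls the model and Section 3 states the results. All proofs are in the Appendix.

## 2 The market and the exchange's problem

In this section we recall the setting of [3, Section 3] and measure the loss caused by a suboptimal schedule.

### 2.1 The market

There are $n\ge2$ options with constant deltas $\Delta=(\Delta_1,\dots,\Delta_n)\in(0,1)^n$. The price of option $k$ has increments $\Delta_k\sigma\,\mathrm dW_t$. A portfolio $q\in\mathbb Z^n$ has size $|q|=\sum_k|q_k|$ and aggregated inventory $\Delta\cdot q$. We write
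$$\Gamma=\{\Delta\cdot q:q\in\mathbb Z^n\},\qquad I=(-1,1).$$

Let $X$ be the aggregated inventory of the market maker and let the integer $\bar q\ge1$ be his inventory limit. We write $s=+1$ for the bid and $s=-1$ for the ask. A quote at distance $\delta$ on side $s$ of option $k$ is filled at rate
$$\lambda^{k,s}=Ae^{-b(\delta+f_k)}\mathbf 1_{\{sX<\bar q\}},$$
where $f_k$ is a fee and $b>0$ is the ratio written $C/\sigma$ in [3]. A fill moves $X$ by $s\Delta_k$, so $X$ stays in $\mathbb X=(-\bar q-1,\bar q+1)$.

The market maker and the exchange have exponential utilities with risk aversions $\gamma$ and $\eta$. The exchange values a fill at $v_k-\omega\delta$, where $v_k$ is a constant and $\omega\in[0,1)$.

### 2.2 Schedules and their value

A *schedule* is a family $Z=(Z^{k,s})$ of bounded measurable functions on $[0,T]\times\mathbb X$. The associated contract is that of [3], with the optimal sharing of price risk. The exchange pays $Z^{k,s}(t,X_{t-})$ for each fill. It takes over the fraction $\gamma/(\gamma+\eta)$ of the gains $\sigma X\,\mathrm dW$, and it pays a coupon at rate
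$$\frac{\gamma\sigma^2\eta^2}{2(\gamma+\eta)^2}X^2-\frac1{b+\gamma}\sum_{k,s}\lambda^{k,s}.$$
In this coupon the rates are evaluated at $\delta=\gamma^{-1}\log(1+\gamma/b)-Z^{k,s}$, which is the market maker's best response by [3, Section 3.2]. As in [3], the technical bound on spreads is taken large enough not to bind.

Let $\Pi$ be the gain of the exchange, leaving out the fixed payment, which does not depend on $Z$. Its certainty equivalent from $X_0=x$ is
$$V(Z,x)=-\eta^{-1}\log\mathbb E_x[e^{-\eta\Pi}].$$
We set
$$\theta=\frac{\eta(1-\omega)}b,\qquad \kappa=\frac{\gamma\eta^2\sigma^2}{2\theta(\gamma+\eta)},\qquad \nu^{k,s}=\frac{b+\gamma+\eta}{(b+\gamma)(1+\theta)}\lambda^{k,s},$$
and we choose the unit of time so that $\kappa=1$. When $sx<\bar q$, the rate $\nu^{k,s}(t,x)$ is a constant multiple of $e^{bZ^{k,s}(t,x)}$. We denote by $\mathbb P^Z_x$ the law of the inventory run with the rates $\nu^{k,s}$.

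The optimal contract involves positive constants $c_k$, proportional to $A$ and defined in Appendix A.1. We write $c_k=zw_k$ with $2\sum_kw_k=1$, and call $z$ the *liquidity*. Let $U_T=e^{T\mathcal H}1$, where
$$\mathcal Hf(x)=-x^2f(x)+z\sum_{k,s}w_k\mathbf 1_{\{sx<\bar q\}}f(x+s\Delta_k).$$
This is the linear equation of [3].

**Lemma 2.1.** *Let $Z^\star$ be the schedule with rates*
$$\nu^{\star k,s}(t,x)=zw_k\frac{U_{T-t}(x+s\Delta_k)}{U_{T-t}(x)}\mathbf 1_{\{sx<\bar q\}}.\tag{2.1}$$
*Then $V(Z^\star,x)=\frac{1-\omega}b\log U_T(x)$, and every schedule $Z$ satisfies*
$$V(Z^\star,x)-V(Z,x)\ge\frac{1-\omega}b\,\mathrm{KL}\big(\mathbb P^Z_x\,\|\,\mathbb P^{Z^\star}_x\big).$$

The optimality of $Z^\star$ is the main theorem of [3]. The relative entropy bound is a variant of a standard identity in linearly solvable control [14].

### 2.3 Arithmetic of the deltas

If all deltas are multiples of $1/m$, then $\Gamma\cap I$ has fewer than $2m$ points and a finite table suffices. We study the opposite case.

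**Assumption 2.2.** There exist $\alpha\in(0,1]$ and $\tau\ge n-1$ such that, for all $q\in\mathbb Z^n\setminus\{0\}$,
$$|\Delta\cdot q|\ge\alpha|q|^{-\tau}\quad\text{and}\quad|\Delta\cdot q-\bar q|\ge\alpha|q|^{-\tau}.$$

For any $\bar q$ and any $\tau>n-1$, this holds for almost every $\Delta$ by the Borel–Cantelli lemma. We call $\tau=n-1$ the *badly approximable* case. An explicit example is
$$\Delta_k=\tfrac37\,2^{(k-1)/n},\qquad \bar q\text{ not a multiple of }3.$$
Indeed, $7\Delta\cdot q$ and $7(\Delta\cdot q-\bar q)$ are then nonzero algebraic integers of $\mathbb Q(2^{1/n})$. Their norms have modulus at least one, and their other $n-1$ conjugates are $O(|q|)$.

## 3 Complexity of the incentive policy

In this section we estimate the value function, then give the lower bound and show that it is sharp. Throughout, $z_0>0$ is a sufficiently small constant depending only on $\Delta,\bar q,w,\alpha,\tau$.

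### 3.1 What does an inherited inventory cost?

Starting from $x$, the market maker can make $|q|$ trades and then carry the residual risk $(x+\Delta\cdot q)^2$ until the horizon. This suggests the cost
$$m_T(x)=\min_{q\in\mathbb Z^n}\big\{|q|+T(x+\Delta\cdot q)^2\big\}.$$

**Theorem 3.1.** *Let Assumption 2.2 hold and let $z\le z_0$. There is $\Lambda\in(0,z]$ such that, for $T\ge2$ and $x\in I$,*
$$\tfrac1{16}m_T(x)-C\log T\ \le\ \Lambda T-\log U_T(x)\ \le\ C\log(1/z)\,m_T(x),$$
*with $C$ independent of $z,T,x$. If $\tau=n-1$, then for large $T$ the quantity*
$$\sup_{x\in\Gamma\cap I}\big(V(Z^\star,0)-V(Z^\star,x)\big)$$
*lies between two positive multiples of $T^{1/(2n-1)}$.*

With one asset the state space is finite, and the difference of value between two attainable inventories stays bounded as $T$ grows. Here it is unbounded, although the aggregated delta is smaller than one.

### 3.2 A lower bound for nearly optimal schedules

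A *swing* of a function $f$ is an interval $[x,x']$ with $x,x'\in\Gamma\cap I$ and $|f(x)-f(x')|\ge1/b$. Such a change of incentive is substantial, since it multiplies or divides the fill rate by at least $e$.

**Theorem 3.2.** *Let Assumption 2.2 hold, let $z\le z_0$ and set*
$$\beta=\frac{(n-1)^2}{\tau(2\tau+1)}.$$
*There are $\varepsilon_0,c_0,T_0>0$ with the following property. Let $T\ge T_0$ and let $Z$ be a schedule such that*
$$V(Z,\Delta\cdot q)\ge V(Z^\star,\Delta\cdot q)-\varepsilon_0\quad\text{whenever }|q|\le T^{1/(2\tau+1)}\text{ and }|\Delta\cdot q|<1.\tag{3.1}$$
*Then for some $t\in[0,1]$ and some $k$, the function $Z^{k,+1}(t,\cdot)$ has at least $c_0T^\beta$ pairwise disjoint swings. Moreover, every partition of $I$ into intervals on which it is monotone has at least $c_0T^\beta$ elements.*

Let us comment on this result.

- In the badly approximable case, $\beta=(n-1)/(2n-1)$. For almost every $\Delta$, one can take $\beta$ arbitrarily close to this value.
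- The bound applies to the number of tiers of a step schedule, to the number of nodes of a linearly interpolated grid, and to the degree of a polynomial schedule. These may all depend on $t$ and $T$. In particular, no schedule that is affine in the inventory satisfies (3.1) for large $T$.
- When $\tau=n-1$, the number of portfolios in (3.1) is itself of order $T^{(n-1)/(2n-1)}$. On these portfolios, tiers in the aggregated inventory save at most a constant factor over a table with one row per portfolio.

### 3.3 Sharpness of the exponent

**Theorem 3.3.** *Let Assumption 2.2 hold with $\tau=n-1$ and let $z\le z_0$. There is $C_0$ such that, for all $T\ge2$ and $t\in[0,T]$, one can partition $I$ into at most*
$$C_0\,T^{(n-1)/(2n-1)}\log^2T$$
*intervals, possibly reduced to points, on each of which every $Z^{\star k,s}(t,\cdot)$ varies by at most $3/(4b)$. In particular, each optimal incentive has at most this number of disjoint swings.*

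Since $Z^\star$ satisfies (3.1), the number of swings in Theorem 3.2 is optimal up to $\log^2T$ in the badly approximable case.

### 3.4 Conclusion

In general, the contract of [3] cannot be reduced to a tiered or polynomial schedule of fixed size that remains nearly optimal from all portfolios and for all horizons. At low liquidity and for badly approximable deltas, the least possible number of swings is $T^{(n-1)/(2n-1)+o(1)}$.

The threshold $z_0$ is not explicit. The numerical example of [3], which has rational deltas and high liquidity, is not covered. The lower bound concerns a family of initial portfolios and does not apply to an exchange that only cares about a flat start. Finally, Theorem 3.3 counts oscillations of the optimal schedule; it does not assert that a step schedule with that many tiers satisfies (3.1).

## A Appendix

From Section A.2 on, Assumption 2.2 holds and $z$ is small. Positive constants $c,C$ depend only on $\Delta,\bar q,w,\alpha,\tau$, while $c_z,C_z$ may also depend on $z$. We set $B_L=\{\Delta\cdot q:|q|\le L\}$. For $L\ge1$, a fixed bounded interval contains $O(L^{n-1})$ points of $B_L$.

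### A.1 Proof of Lemma 2.1

Under a schedule, the trades are independent of $W$. We integrate out $W$ and multiply by the likelihood $\prod_{\rm fills}\lambda\cdot\exp(-\int\sum\lambda)$ of a path. This expresses $\mathbb E_x[e^{-\eta\Pi}]$ as the integral, over allowed sequences of fills and their times, of
$$\prod_{\rm fills}\lambda^{k,s}e^{-\eta(v_k-\omega\delta-Z^{k,s})}\ \exp\Big(\theta\int_0^TX_t^2\,\mathrm dt-(1+\theta)\int_0^T\sum_{k,s}\nu^{k,s}\,\mathrm dt\Big).$$
Each factor of the product is a constant multiple of $e^{(1+\theta)bZ^{k,s}}$. We define $c_k$ by writing this factor as $\nu^{k,s}(\nu^{k,s}/c_k)^\theta$.

Let $\mathbb M_x$ be the measure on paths with density $\prod_{\rm fills}c_k\cdot\exp(-\int_0^TX_t^2\,\mathrm dt)$. Its total mass is $U_T(x)$, and $\mathbb M_x/U_T(x)$ is the Markov law with rates (2.1). Hence
$$\mathbb E_x[e^{-\eta\Pi}]=U_T(x)^{-\theta}\int\Big(\frac{\mathrm d\mathbb P_x^Z}{\mathrm d\mathbb P^{Z^\star}_x}\Big)^\theta\mathrm d\mathbb P^Z_x.$$
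Jensen's inequality gives the result. ∎

Below, the *mass* of a set of paths is its measure under $\mathbb M_x$.

### A.2 Skeleton expansion

A step $y\to y+s\Delta_k$ is *allowed* if $sy<\bar q$. A *walk* $\pi=(y_0,\dots,y_\ell)$ is a sequence of allowed steps, and $w(\pi)$ is the product of the corresponding $w_k$. The sum of $w(\pi)$ over walks with $\ell$ steps and a given first point is at most one. The same is true for a given last point.

For $S\subset\mathbb R$, let $\mathcal H_S$ be $\mathcal H$ with the steps leaving $S$ deleted, and let $G_S^E=\int_0^\infty e^{-Et}e^{t\mathcal H_S}\mathrm dt$. We only use values of $E$ such that $E+y^2>0$ on $S$. Then $G_S^E(y,y')$ is the sum, over walks from $y$ to $y'$ in $S$, of the weights
$$z^\ell w(\pi)\prod_{j=0}^\ell(E+y_j^2)^{-1}.$$
Let $\Sigma_S^E(y)$ be the total weight of the walks in $S$ that leave $y$ and stop at their first return, with the two factors at $y$ omitted. Set
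$$D_S^E(y)=E+y^2-\Sigma^E_S(y).$$
Then $G^E_S(y,y)=1/D_S^E(y)$ if $D_S^E(y)>0$, and it is infinite otherwise. Note that $\Sigma_S^E(y)$ increases with $S$ and decreases with $E$.

We order the real numbers by modulus, breaking ties by sign. The words "least" and "smaller" refer to this order. For finite $S$ and $y\in S$, let $S_y$ consist of $y$ and the larger points of $S$, and put
$$u_y(t)=e^{t\mathcal H_{S_y}}(y,y),\qquad g(y)=G^E_{S_y}(y,y).$$
A *skeleton* is a walk in which any two visits to the same point are separated by a visit to a smaller point. Its least point is visited only once, at an index $j_*$.

Cut a path at its first and last visits to the least point of $S$, if there are any. Induction on the cardinality of $S$ then gives
$$e^{t\mathcal H_S}(y,y')=\sum_{\text{skeletons }\pi:\,y\to y'\text{ in }S}z^\ell w(\pi)\,(u_{y_0}*\dots*u_{y_\ell})(t).\tag{A.1}$$
Taking Laplace transforms gives the same formula for $G_S^E$, with $\prod_jg(y_j)$ in place of the convolution.

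Two consecutive visits of a skeleton to $[-\delta,\delta]$ occur at distinct points. By Assumption 2.2 they are at least $(\alpha/2\delta)^{1/\tau}$ steps apart. Thus
$$\#\{j\ne j_*:|y_j|\le\delta\}\le\ell\,(2\delta/\alpha)^{1/\tau}.\tag{A.2}$$
Integrating against $\mathrm d\delta/\delta$ on $(0,1)$ yields $\prod_{j\ne j_*}\min(1,|y_j|)^{-1}\le K^\ell$, where $\log K=\tau(2/\alpha)^{1/\tau}$. We set
$$\rho=2K^4z$$
and assume $\rho\le e^{-12}$.

A finite set $S$ with least point $y$ is *tame* at $E$ if $g(y')\le2\min(1,|y'|)^{-4}$ for all $y'\in S\setminus\{y\}$. Every skeleton in a tame set satisfies
$$z^\ell\prod_{j\ne j_*}g(y_j)\le\rho^\ell.\tag{A.3}$$
In particular, the row sums of $G^E_S$ are at most $2\max_Sg$.

For $y'\in S\setminus\{y\}$, let $\mathrm{out}(y')$ be the weight of the walks from $y$ to $y'$ that do not return to $y$. Let $\mathrm{in}(y')$ be the weight of the walks from $y'$ stopped on reaching $y$. In both cases the factor at $y$ is omitted. We expand the part in $S\setminus\{y\}$ into skeletons and apply (A.3). For a tame set and an integer $L\ge1$, this gives
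$$\sum_{y'\notin y+B_{L-1}}\mathrm{out}(y')\le2\rho^L,\qquad\sum_{y'\notin y+B_{L-1}}\mathrm{in}(y')\le2\rho^L.\tag{A.4}$$
Cutting a returning walk at its first step out of $y+B_L$, we deduce
$$\Sigma_S^E(y)\le\Sigma^E_{S\cap(y+B_L)}(y)+\rho^L.\tag{A.5}$$
Finally, let $\phi(y)=1$ and $\phi=\mathrm{in}$ elsewhere. Then $0\le\phi\le1$, and decomposing on the first step gives
$$(E-\mathcal H_S)\phi=D_S^E(y)\mathbf 1_{\{y\}}.\tag{A.6}$$

### A.3 Estimate of the returns

We define
$$\Lambda=\inf\{E>0:\Sigma_\Gamma^E(0)\le E\}.$$
Since $G^E_\Gamma(0,0)$ is finite for $E>z$, we have $\Lambda\le z$. Since $\Sigma_\Gamma^E(0)\ge z^2w_1^2/(E+1)$, we have $\Lambda>0$.

**Proposition A.1.** *We have $\Sigma^\Lambda_\Gamma(0)=\Lambda$. For every finite $S$ with least point $y$ and every $E\ge\Lambda-y^2/8$,*
$$D_S^E(y)\ge y^2/2+(E-\Lambda)^+.\tag{A.7}$$

The proof is an induction on scales. We first isolate its main step.

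**Lemma A.2.** *Let $L\ge1$ and $0<\delta\le\alpha L^{-\tau}/3$. Suppose that (A.7) holds whenever $|y|\ge2\delta$. On the domain $|x|\le\delta$, $E\ge\Lambda-\delta^2/2$, the function*
$$\varphi_L(x,E)=\Sigma^E_{x+B_L}(x)$$
*is smooth and even in $x$. Its derivatives of order at most four are bounded by $Cz^2$.*

*Proof.* By the second inequality of Assumption 2.2, the allowed steps in $x+B_L$ do not depend on $x\in[-\delta,\delta]$. Evenness follows from the symmetry of the model. For $0<|q|\le L$, the first inequality gives
$$|x+\Delta\cdot q|\ge\tfrac23\alpha|q|^{-\tau}\ge2\delta.$$
So $g(y)\le2/y^2$ at every point of $S=(x+B_L)\setminus\{x\}$, and this set is tame.

Index the matrix $R=G_S^E=(E-\mathcal H_S)^{-1}$ by the vectors $q$. A skeleton with $\ell$ steps starting at $q$ stays in $\{|q'|\le|q|(1+\ell)\}$. By (A.3), for every fixed $m\ge0$,
$$\sum_{q'}R(q,q')|q'|^m\le C\sum_{\ell\ge0}\rho^\ell\big(|q|(1+\ell)\big)^{m+2\tau}\le C(m)\,|q|^{m+2\tau}.\tag{A.8}$$
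Let $Y$ be the diagonal matrix with entries $x+\Delta\cdot q$, which are bounded by $2|q|$. We have $\partial_ER=-R^2$ and $\partial_xR=-2RYR$. Each derivative of order at most four is therefore a fixed combination of products of at most five factors $R$ and four factors $Y$.

Now $\varphi_L=z^2\langle v,Rv'\rangle$, where $v,v'$ are supported on $|q|=1$ and have entries in $[0,1]$. Repeated use of (A.8) proves the claim. ∎

Put $\delta_0=\alpha/3$. For $0<|y|\le\delta_0$, let $L(y)=\lfloor(\delta_0/|y|)^{1/\tau}\rfloor\ge1$. Since $|y|>\delta_0(L(y)+1)^{-\tau}$, we have
$$\rho^{L(y)}\le C\rho|y|^3.\tag{A.9}$$

*Proof of Proposition A.1.* Let $\mu=\Lambda-\Sigma_\Gamma^\Lambda(0)$. By monotone convergence, $0\le\mu\le\Lambda$. We first show that
$$\Sigma_S^E(y)\le\Lambda-\mu+y^2/4\qquad\text{for }E=\Lambda-y^2/8.\tag{A.10}$$
By monotonicity in $E$, this implies (A.7) with an additional term $\mu$ on the right.

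For $y=0$, (A.10) follows from the definition of $\mu$. For $|y|\ge\delta_0$, every factor $(E+y_j^2)^{-1}$ is at most $2/\delta_0^2$. Hence $\Sigma_S^E(y)\le Cz^2\le y^2/4$.

For $2^{-i-1}\delta_0\le|y|<2^{-i}\delta_0$, we use induction on $i$ and, for fixed $i$, on the cardinality of $S$. The induction hypotheses apply to all $S_{y'}$ with $y'\ne y$, so $S$ is tame at $E$. They also allow us to use Lemma A.2 with $\delta=|y|$ and $L=L(y)$. By (A.5), evenness and (A.9),
$$\Sigma_S^E(y)\le\varphi_L(y,E)+\rho^L\le\varphi_L(0,\Lambda)+Cz^2y^2+C\rho|y|^3\le\Lambda-\mu+y^2/4.$$
The constants do not depend on $i$ or $S$, so (A.10) holds for all small $z$.

It follows that every finite set is tame at $E\ge\Lambda$, with $g\le1/(\mu+E-\Lambda)$. Exhausting $y+\Gamma$ by finite sets, we get
$$\sum_{y'}G_{\mathbb R}^E(y,y')\le\frac2{\mu+E-\Lambda}\qquad\text{for all }y.\tag{A.11}$$
If $\mu$ were positive, $G^{\Lambda-\varepsilon}_{\mathbb R}=\sum_{j\ge0}\varepsilon^j(G_{\mathbb R}^\Lambda)^{j+1}$ would be finite for small $\varepsilon>0$. This would give $\Sigma_\Gamma^{\Lambda-\varepsilon}(0)<\Lambda-\varepsilon$, contradicting the definition of $\Lambda$. Hence $\mu=0$. ∎

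Together with (A.5), the proposition yields
$$0\le D^\Lambda_{B_L}(0)\le\rho^L\qquad\text{for all integers }L\ge1.\tag{A.12}$$

### A.4 Proof of Theorem 3.1

**Step 1: Upper bound on $U_T$.**

Let $f(t)$ be the mass, for horizon $t$, of the paths from $x\in\mathbb X$ whose walk belongs to a given set. Inserting a waiting time at the start shows that $f(t+t')\ge e^{-t'x^2}f(t)$. Each term of (A.1) has the same property. For $E\le2$ it follows that
$$f(T)\le Ce^{ET}\int_0^\infty e^{-Et}f(t)\,\mathrm dt.$$
For $T\ge1$ and an integer $N\ge0$, we obtain three bounds.

(a) The paths that leave $x+B_N$ have mass at most $CT^2\rho^Ne^{\Lambda T}$. To see this, take $E=\Lambda+1/T$, so that $g\le T$, and cut at the exit step. The first part has weight at most $2T\rho^N$ by (A.3), and the second at most $2T$ by (A.11).

(b) In (A.1), the skeletons from $x$ with more than $N$ steps contribute at most $CT\rho^Ne^{\Lambda T}$. This follows from (A.3) with the same $E$.

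(c) The paths that stay in $\{|y|\ge\delta\}$ have mass at most $C\delta^{-2}e^{\Lambda T-\delta^2T/8}$. Here we take $E=\Lambda-\delta^2/8$, so that $g\le2/\delta^2$.

In particular, if all points of $x+B_N$ have modulus at least $\delta$, then
$$U_T(x)\le Ce^{\Lambda T}\big(T^2\rho^N+\delta^{-2}e^{-\delta^2T/8}\big).\tag{A.13}$$
Let $m=m_T(x)$. If $m\ge2$, we may take $N=\lfloor m/2\rfloor$ and $\delta^2=m/(2T)$. This gives $U_T(x)\le CT^2e^{\Lambda T-m/16}$. If $m<2$, the same inequality follows from (A.11) with $E=\Lambda+1/T$. This proves the left inequality of the theorem.

**Step 2: Comparison of neighbouring inventories.**

We have $U_t\le e^{zt}$, hence $U_T\le e^{zt}U_{T-t}$. For an allowed step $x\to x'$ in $\mathbb X$ and $T\ge1$, it follows that
$$U_T(x)\ge zw_k\int_0^1e^{-tx^2}U_{T-t}(x')\,\mathrm dt\ge cz\,U_T(x').\tag{A.14}$$
All steps from a point of $I$ are allowed, and so are their reverses.

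Two points $x$ and $x'=x+\Delta\cdot q$ of $I$ can be joined in $|q|$ steps as follows. We step down from nonnegative positions and up from negative ones as long as possible. The remaining steps then lead monotonically to $x'$. All points of this walk have modulus at most $\max(|x|,|x'|,\max_k\Delta_k)<1$. Therefore
$$U_T(x)\ge(cz)^{|q|}U_T(x+\Delta\cdot q).\tag{A.15}$$

**Step 3: Lower bound on $U_T$.**

We claim that
$$U_T(y)\ge e^{\Lambda T-2Ty^2}\qquad\text{for }y\in I.\tag{A.16}$$
For $|y|\ge\delta_0$ it suffices to keep the path without trades, since $\Lambda\le z\le\delta_0^2$.

By (A.6) and (A.12), the function $\phi$ associated with $B_L$ and $E=\Lambda$ satisfies $\mathcal H_{B_L}\phi\ge(\Lambda-\rho^L)\phi$. So the paths from $0$ that stay in $B_L$ have mass at least $e^{(\Lambda-\rho^L)T}$. Letting $L\to\infty$ proves the claim for $y=0$.

For $0<|y|<\delta_0$, take $L=L(y)$ and translate these paths by $y$. They remain allowed, and their density is multiplied by $\exp(-Ty^2-2y\int_0^TX_t\,\mathrm dt)$. By symmetry, the average of this factor is at least $e^{-Ty^2}$. Since $\rho^L\le y^2$, the claim follows.

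A minimizer $q$ in $m_T(x)$ satisfies $|x+\Delta\cdot q|\le|x|$. Thus (A.15) and (A.16) give the right inequality of the theorem.

**Step 4: The badly approximable case.**

Let $N=T^{1/(2n-1)}$ and consider the lattice
$$\{(q_2/N,\dots,q_n/N,\,N^{n-1}\Delta\cdot q):q\in\mathbb Z^n\}.$$
It has covolume $\Delta_1$, and its nonzero vectors have length at least $c$ by Assumption 2.2. By Minkowski's second theorem its covering radius is at most $C$. So for every $x\in I$ there is $q$ with $|q|\le CN$ and $|x+\Delta\cdot q|\le CN^{1-n}$. Hence $m_T\le CN$ on $I$.

Conversely, $B_N\cap[-2,2]$ has $O(N^{n-1})$ points and $\Gamma$ is dense. Some $x\in\Gamma\cap I$ is therefore at distance at least $cN^{1-n}$ from $B_N$, and then $m_T(x)\ge cN$. Since $m_T(0)=0$, Lemma 2.1 gives the last statement. ∎

### A.5 Proof of Theorem 3.2

The idea is that $\log U_T$ has a sharp peak at the inventory of each small portfolio. We transfer these peaks to the optimal incentives, and then to every nearly optimal schedule. Throughout, $T$ is large.

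**Step 1: Many peaks.**

Let $M=\varepsilon_1T^{1/(2\tau+1)}$, where $\varepsilon_1\le1/3$ is a small constant. Choose $p$ minimizing $|\Delta\cdot p|$ over $0<|p|\le M$, with $h=\Delta\cdot p>0$, and set $P=|p|$. The pigeonhole principle gives $h\le CM^{1-n}$. Assumption 2.2 then gives $P\ge cM^{(n-1)/\tau}$, so
$$P^{n-1}\ge cT^\beta.$$

Let $\zeta=(1-\max_k\Delta_k)/2$, so that $h<\zeta$ for large $T$. For a small constant $\varepsilon_2\le1/4$ depending on $z$, put
$$\mathcal X_0=B_{\varepsilon_2P}\cap(-\zeta,\zeta),\qquad\mathcal X=B_{3P}\cap I.$$
Then $\#\mathcal X\le CP^{n-1}$. Also $\#\mathcal X_0\ge c_zP^{n-1}$. Indeed, some interval of length $\zeta/2$ contains that many points of $B_{\varepsilon_2P/2}$, and we may subtract one of them from all the others.

Fix $t\in[0,1]$ and let $F=\log U_{T-t}-\Lambda(T-t)$. By (A.15) and (A.16), $F\ge-P$ on $\mathcal X_0$ if $\varepsilon_2$ is small.

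For $x\in\mathcal X_0$, the points of $x\pm h+B_{P/2}$ are nonzero elements of $B_{3P}$. Their modulus is at least $\delta=\alpha(3P)^{-\tau}$, and $\delta^2(T-1)/8\ge6P$ if $\varepsilon_1$ is small. Since $\rho\le e^{-12}$, (A.13) gives
$$F(x\pm h)\le-6P+C\log T\le-5P.$$
With $\Phi(y)=F(y+h)-F(y)$, we obtain
$$\Phi(x-h)-\Phi(x)\ge8P\qquad\text{for all }x\in\mathcal X_0.\tag{A.17}$$

**Step 2: Many swings of the optimal schedule.**

Let $r_k(y)=F(y+\Delta_k)-F(y)$. Then $\nu^{\star k,+1}(t,y)=zw_ke^{r_k(y)}$, and $|r_k|\le C_z$ on $I$ by (A.14). Moreover,
$$\Phi(y+\Delta_k)-\Phi(y)=r_k(y+h)-r_k(y).\tag{A.18}$$

As in the proof of (A.15), choose a walk $0=\xi_0,\dots,\xi_P=-h$ with $|\xi_j|\le\max_k\Delta_k$. For $x\in\mathcal X_0$, all the points $x+\xi_j$ and $x+\xi_j+h$ belong to $\mathcal X$.

Along the walk $x+\xi$, the $P$ increments of $\Phi$ are bounded by $C_z$ and sum to at least $8P$, by (A.17) and (A.18). So at least $c_zP$ of them have modulus at least $3$. Averaging over $x$, we find one step of $\xi$ for which this happens for at least $c_z\#\mathcal X_0$ points $x$.

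We have thus found an index $k$ and at least $c_1P^{n-1}$ points $y$ such that
$$y,\ y+h\in\mathcal X,\qquad|r_k(y+h)-r_k(y)|\ge3.\tag{A.19}$$
Here $c_1>0$ does not depend on $t$ or $T$. These points lie in a translate of $\mathcal X_0$, so their differences belong to $B_{P/2}$. By the choice of $p$, they are more than $h$ apart. The intervals $[y,y+h]$ are therefore disjoint.

**Step 3: Nearly optimal schedules.**

Let $Z$ satisfy (3.1) and put $\varepsilon=b\varepsilon_0/(1-\omega)$. Let $\psi(v)=v\log v-v+1\ge0$. By Lemma 2.1, for every $x\in\mathcal X$,
$$\varepsilon\ge\mathrm{KL}(\mathbb P_x^Z\|\mathbb P_x^{Z^\star})=\mathbb E^{\mathbb P_x^Z}\int_0^T\sum_{k,s}\nu^{\star k,s}\,\psi\Big(\frac{\nu^{k,s}}{\nu^{\star k,s}}\Big)(t,X_t)\,\mathrm dt,$$
where the sum runs over allowed steps.

Under $\mathbb P_x^{Z^\star}$, the event that no trade occurs in $[0,1]$ has probability $e^{-x^2}U_{T-1}(x)/U_T(x)\ge e^{-2}$. By Pinsker's inequality, its probability under $\mathbb P^Z_x$ is at least $e^{-2}/2$ when $\varepsilon$ is small.

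Call $x$ *bad at time $t$* if $|\log(\nu^{k,+1}/\nu^{\star k,+1})(t,x)|>1$ for some $k$. We restrict the expectation to the above event and use $\nu^\star\ge c_z$ on $I$. This shows that each $x\in\mathcal X$ is bad for a set of times in $[0,1]$ of measure at most $C_z\varepsilon$. So at some $t\in[0,1]$, at most $C_z\varepsilon P^{n-1}$ points of $\mathcal X$ are bad. We fix $\varepsilon_0$ so that this number is at most $c_1P^{n-1}/2$.

At this time, at least $c_1P^{n-1}/2$ of the disjoint intervals in (A.19) have no bad endpoint. Across each of them $\log\nu^{k,+1}$ changes by at least $1$. They are therefore swings of $Z^{k,+1}(t,\cdot)$.

At the endpoints of these swings, $|\log\nu^{k,+1}|\le C_z$. An interval of monotonicity can thus contain at most $2C_z$ of them, and at most one more can start inside it. This proves the last assertion. ∎

### A.6 Proof of Theorem 3.3

By (2.1), it suffices to treat the functions $\log(U_T(x+s\Delta_k)/U_T(x))$ for every horizon.

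Bounded horizons need only a bounded number of intervals. Indeed, the paths with more than $M$ trades then have uniformly small relative mass when $M$ is large. The mass of the others is uniformly Lipschitz in $x$ between the finitely many values at which $x+B_{M+1}$ meets $\pm\bar q$.

We now let $T\to\infty$ with $z$ fixed, and set
$$a=\log(1/z),\qquad N=T^{1/(2n-1)},\qquad h=N^{1-n}.$$
Thus $Th^2=N$ and $Th^4\le1/N$. All error terms below are uniform in $x$ and in the skeleton.

**Step 1: The main skeletons.**

Let $x\in I$ and $S=x+B_{2aN}$, and let $x_0$ be $x$ or one of the points $x\pm\Delta_k$. By Theorem 3.1, the bound $m_T\le CN$ and (A.14),
$$U_T(x_0)\ge e^{\Lambda T-CaN}.$$
Call a skeleton from $x_0$ *main* if it has at most $aN$ steps and its least point has modulus at most $ah$. By bounds (a), (b) and (c) of Section A.4, the paths that leave $S$ and the other skeletons in (A.1) contribute at most $C_zT^2e^{\Lambda T-a^2N/8}$. For small $z$, the main skeletons therefore account for a fraction $1-o(1)$ of $U_T(x_0)$.

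Call a point *deep* if its modulus is at most $4ah$, and *shallow* otherwise. By (A.2), the number $J$ of deep indices of a main skeleton satisfies $1\le J\le Ca^2$. Summing (A.2) over dyadic values of $\delta\in[h,1]$ also gives
$$\sum_{\rm shallow}|y_j|^{-1}\le C_zh^{-1}\log T,\qquad\sum_{\rm shallow}y_j^{-2}\le C_zh^{-2}\log T=o(T).\tag{A.20}$$
Every point $y$ of a main skeleton satisfies $y+B_N\subset S$.

**Step 2: Deep points.**

Let $L=\lceil\log^2T\rceil$. We expand $\varphi_L$ at $(0,\Lambda)$, using (A.12) and Lemma A.2 with $\delta=\alpha L^{-\tau}/3$. For $|y|\le16ah$ and $|E-\Lambda|\le C_zh^2$, we get
$$D^E_{y+B_L}(y)=\chi'\big(E-\Lambda(y)\big)+O\Big(\frac1{NT}\Big),\qquad\Lambda(y):=\Lambda-\chi y^2.\tag{A.21}$$
Here $\chi\in[1/2,2]$ and $\chi'\in[1,2]$ do not depend on $y$ or $E$. We claim that every deep point $y$ of a main skeleton satisfies
$$|\log u_y(t)-\Lambda(y)t|\le3\rho\qquad\text{for }0\le t\le T.\tag{A.22}$$

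Set $\varepsilon=1/(T\sqrt N)$ and $E=\Lambda(y)+\varepsilon$, so that $E\ge\Lambda-32a^2h^2$. We first check that $S_y$ is tame at $E$. Points of modulus at least $16ah$ are covered by Proposition A.1. We treat the other points $y'\in S_y$ from the largest to the least. At each stage $S_{y'}$ is tame. Since $\Lambda(y')\le\Lambda(y)$, (A.5) and (A.21) give
$$D_{S_{y'}}^E(y')\ge D^E_{y'+B_L}(y')-\rho^L\ge\varepsilon/2\ge y'^4,$$
which allows us to continue.

Since $y+B_L\subset S_y$, we also have $0\le D^E_{S_y}(y)\le3\varepsilon$. The function $\phi$ of (A.6) therefore satisfies
$$e^{(E-3\varepsilon)t}\le(e^{t\mathcal H_{S_y}}\phi)(y)\le e^{Et}.$$
Cutting at the last exit from $y$, we write the middle term as $u_y(t)+(u_y*v)(t)$. Here $v\ge0$ and
$$\int_0^\infty e^{-Et}v(t)\,\mathrm dt=\sum_{y'}\mathrm{out}(y')\phi(y')\le2\rho.$$
It follows that $u_y(t)\le e^{Et}$, and then that $u_y(t)\ge e^{Et}(e^{-3\varepsilon t}-2\rho)$. As $\varepsilon T\to0$, this proves (A.22).

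**Step 3: Shallow points.**

Cut $I$ at the values of $x$ for which $S$ contains one of $\pm\bar q$, $\pm ah$, $\pm4ah$, or for which $2x\in B_{4aN}$. There are at most $C_z/h$ such values. Cut further to obtain at most $C_zh^{-1}\log^2T$ open *cells*, each of length at most $h/\log^2T$. As $x$ moves in a cell, $S$ moves by translation. Its order, allowed steps, main skeletons and deep points do not change.

Let $y$ be a shallow point of a main skeleton and let $E\ge\Lambda-2a^2h^2$. Then $E\ge\Lambda-y^2/8$, so $S_y$ is tame and $g(y)\le2/y^2$. Differentiating the resolvent as in Lemma A.2, we find
$$\partial_ED^E_{S_y}(y)=1+\sum_{y'}\mathrm{out}(y')\,\mathrm{in}(y'),\qquad\partial_xD^E_{S_y}(y)=2y+2\sum_{y'}y'\,\mathrm{out}(y')\,\mathrm{in}(y').$$
Only points $y'\in\mathbb X$ contribute. By (A.4), the first derivative is at most $2$, and the second is $O(|y|)$ when $|y|\ge\delta_0$.

If $|y|<\delta_0$, then $L(y)\le N$, so the ball $y+B_{L(y)}$ is contained in $S_y$. With this ball in place of $S_y$, the last sum equals $-\frac12\partial_x\varphi_{L(y)}(y,E)$, which is $O(|y|)$ by Lemma A.2.

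Returning to $S_y$ increases each value of $\mathrm{out}$ and $\mathrm{in}$ by at most $C\rho^{L(y)}/y^2$. To see this, cut the additional walks at their first exit from the ball, respectively at their last entrance. One part is bounded by (A.4) and the other by the row sum $4/y^2$. By (A.4) and (A.9), the sum changes by $O(|y|)$. In all cases,
$$|\partial_x\log g(y)|\le C/|y|,\qquad|\partial_E\log g(y)|\le4/y^2.\tag{A.23}$$

For a main skeleton $\pi$, take $E=\Lambda(y_{j_*})$ and set
$$\Theta_\pi(x)=z^\ell w(\pi)\prod_{\rm shallow}g(y_j).$$
We have $E\ge\Lambda-2a^2h^2$ and $|\mathrm dE/\mathrm dx|\le4ah$. By (A.20) and (A.23), $\log\Theta_\pi$ varies by $O(1/\log T)$ on a cell.

**Step 4: Contribution of a main skeleton.**

We keep $E=\Lambda(y_{j_*})$. Let $\Psi_\pi$ be the convolution of the $J$ functions $t\mapsto e^{\Lambda(y_j)t}$ attached to the deep indices. Put $\tilde\Psi(t)=e^{-Et}\Psi_\pi(t)$ for $t\ge0$, and $\tilde\Psi(t)=0$ for $t<0$.

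Let $\varsigma$ be a sum of independent variables with densities $e^{-Et}u_{y_j}(t)/g(y_j)$, one for each shallow index. By (A.20) and (A.23), $\mathbb E[\varsigma]=o(T)$. By (A.22), the term of $\pi$ in (A.1) is within a factor $e^{\pm3\rho J}$ of
$$\Theta_\pi(x)\,e^{ET}\,\mathbb E\big[\tilde\Psi(T-\varsigma)\big].$$

The function $\tilde\Psi$ is the convolution of the constant $1$ with $J-1$ nonincreasing exponentials. So it is nondecreasing. Rescaling the convolution integral to the unit simplex shows that $\tilde\Psi(t)/t^{J-1}$ is nonincreasing. Hence
$$1-J\varsigma/T\le\tilde\Psi(T-\varsigma)/\tilde\Psi(T)\le1,$$
and the expectation is $(1-o(1))\tilde\Psi(T)$.

For small $z$ we have $3\rho J\le Cz\log^2(1/z)\le1/10$. Let $\bar x$ be the midpoint of the cell. We conclude that, for large $T$ and throughout the cell, $U_T(x_0)$ is within a factor $e^{\pm1/8}$ of
$$\tilde U(x_0)=\sum_{\pi\text{ main}}\Theta_\pi(\bar x)\,\Psi_\pi(T).$$

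**Step 5: Counting oscillations.**

The points of $S$ are at least $c_zh$ apart. So $S$ has at most $C_z$ deep points, which we write $x+\xi_i$. On a cell the numbers $\Lambda(x+\xi_i)$ are distinct, and
$$\Lambda(x+\xi_i)-\Lambda(x)=-2\chi\xi_ix-\chi\xi_i^2$$
is affine in $x$.

We compute each $\Psi_\pi(T)$ by partial fractions, divide by $e^{\Lambda(x)T}$ and clear the common denominator. For any $v>0$, the equation $\tilde U(x+s\Delta_k)=v\,\tilde U(x)$ becomes
$$\sum_iQ_i(x)\,e^{-2\chi T\xi_ix}=0,$$
where the $Q_i$ are real polynomials of degree at most $C_z$. By repeated use of Rolle's theorem, the left side either vanishes identically or has at most $C_z$ zeros.

Thus, on a cell, each function $\tilde r(x)=\log(\tilde U(x+s\Delta_k)/\tilde U(x))$ is constant or takes every value at most $C_z$ times. It is continuous and lies within $1/4$ of $\log(U_T(x+s\Delta_k)/U_T(x))$, so it is bounded by (A.14).

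Cut the cell wherever a nonconstant $\tilde r$ takes a value in $\frac14\mathbb Z$. This produces at most $C_z$ intervals, and on each of them the true log ratios vary by at most $3/4$. Counting the cut points as intervals, we obtain at most $C_zh^{-1}\log^2T$ intervals in total, where $h^{-1}=T^{(n-1)/(2n-1)}$.

No swing is contained in one of these intervals. Disjoint swings therefore start in different intervals, which proves the last statement. ∎
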